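\documentclass[prl,aps,twocolumn,a4paper]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb,dsfont,enumitem,hyperref}

\def\Tr{\operatorname{Tr}}
\def\rank{\operatorname{rank}}
\def\>{\rangle}
\def\<{\langle}
\def\id{\mathsf{id}}
\def\mE{\mathcal{E}}
\def\mS{\mathcal{S}}
\def\sH{\mathcal{H}}
\def\bound{\boldsymbol{\mathsf{L}}}
\def\openone{\mathds{1}}
\def\pauli{\mathsf{P}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Data processing and complete positivity for a single evolution:\\ a many-copy converse for spanning families and an exact converse at equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Initial system-environment correlations give completely positive reduced dynamics for every joint evolution exactly when no joint evolution violates the quantum data-processing inequality. We ask what the inequality says about one given evolution. We consider a convex family of initial states in finite dimensions, tested with all references that are correlated with it through separable mixtures. If the initial system states span the operator space, the inequality holds if and only if quantum channels can convert $n$ copies of an unknown initial system state into $n$ copies of the final one, with an error that vanishes for each state as $n\to\infty$. When the inequality fails, the largest factor of violation equals the optimal number of input copies per output copy. The spanning assumption cannot be dropped. For every convex family, however, equality in all the tests forces the reduced dynamics to be exactly completely positive and reversible. This gives a sufficiency theorem of Petz's kind in which no channel is assumed.
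\end{abstract}

\maketitle

An open quantum system $Q$ that starts independent of its environment $E$ evolves by a completely positive (CP) map $Q\to Q'$. It therefore cannot gain information about a reference $R$ that takes no part in the interaction~\cite{SN}:
\begin{equation}\label{eq:dpi}
I(R;Q')\le I(R;Q).
\end{equation}
With initial correlations, both complete positivity~\cite{Pechukas,Alicki,DSL} and this data-processing inequality can fail. Buscemi~\cite{Buscemi} showed that they fail together: a state $\rho_{RQE}$ gives CP reduced dynamics for \emph{every} joint evolution $V:QE\to Q'E'$ if and only if (\ref{eq:dpi}) holds for \emph{every} $V$. The result was later extended to general sets of initial states~\cite{Lu} and to approximate complete positivity~\cite{BDW}.

The quantifier over $V$ is essential to that argument, which uses the evolution that hands the whole environment to the system, $Q'=QE$. An actual open system undergoes one evolution, and usually keeps its size. For one evolution, the inequality does not imply complete positivity. Classically, this is the gap between less noisy and degraded channels~\cite{KM}, and Zhu and Wang~\cite{ZW} have shown that the gap survives arbitrary quantum references. Exact converses are available if mutual information is replaced by guessing probabilities~\cite{BD,Buscemi16}. This leaves open which physical property of a single evolution is expressed by the inequality (\ref{eq:dpi}) itself.

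Here we show that, when the initial system states span the operator space, this property is complete positivity on many copies. We also show that, with or without spanning, exact conservation of mutual information implies complete positivity on a single copy. Our framework is as follows:
\begin{enumerate}
\item We fix a convex family $\mS$ of states of $QE$ and one isometry $V:QE\to Q'E'$, for instance a unitary with $Q'=Q$. Each $\omega\in\mS$ has an initial system state $\omega_Q=\Tr_E[\omega]$ and a final one, $\omega_{Q'}=\Tr_{E'}[V\omega V^\dag]$.

\item A state $\omega^i\in\mS$ is prepared with probability $p_i$, and the reference receives a quantum label $\alpha^i$. The labels need not commute. We call the resulting finite mixture
\begin{equation}\label{eq:labelled}
\rho_{RQE}=\sum_ip_i\,\alpha^i_R\otimes\omega^i_{QE}
\end{equation}
a \emph{labelled ensemble}. After the evolution, reference and system are in the state $\sigma_{RQ'}=\sum_ip_i\,\alpha^i_R\otimes\omega^i_{Q'}$.

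\item We compare $I(R;Q')_\sigma$ with $I(R;Q)_\rho$ for all labelled ensembles.

\item Separately, we give $n$ copies of $\omega_Q$ to a device that has no access to the environments and does not know $\omega$. We ask how many copies of $\omega_{Q'}$ it can produce.
\end{enumerate}

Three lines of earlier work are close to ours. First, a Schwarz inequality is known to imply monotonicity of the relative entropy~\cite{Uhlmann,Petz86}. Zhu and Wang~\cite{ZW} use a reference-assisted Schwarz inequality, required only on the states that actually occur, as a sufficient condition for data processing, and Hirche~\cite{Hirche} characterizes their condition by an order of $\chi^2$ type. Classically, the less noisy order is itself a $\chi^2$ order~\cite{MP}. Second, optimal rates for converting copies have been found for qubits~\cite{BGA,KaziMarvian} and for orbits of compact Lie groups~\cite{YT}, where they are governed by Fisher information matrices. Theorem~\ref{theo:1} below joins these two lines: it identifies the conversion rate with the best constant in the inequality for the von Neumann mutual information, with no symmetry or rank assumption. Third, Petz's theorem~\cite{Petz88} says that a \emph{given channel} that preserves relative entropy can be reversed. When no channel is given, equality of the usual divergences does not produce one, because they are blind to transposition~\cite{GLW,vLW}. Theorem~\ref{theo:2} shows that equality of mutual informations with quantum labels does.

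\medskip\textit{Preliminaries.}---All Hilbert spaces of physical systems are finite dimensional, with $d=\dim\sH_Q$ and $d'=\dim\sH_{Q'}$. We write $\bound(\sH)$ for the linear operators on $\sH$, and a \emph{channel} is a CP trace-preserving map. Logarithms are natural, $S(\rho)=-\Tr[\rho\log\rho]$, and $I(R;Q)_\rho=S(\rho_R)+S(\rho_Q)-S(\rho_{RQ})$. The dual $\Phi^*$ of a linear map $\Phi$ is defined by $\Tr[Y\Phi(X)]=\Tr[\Phi^*(Y)X]$.

We call $\mS$ \emph{spanning} if the states $\omega_Q$ span $\bound(\sH_Q)$. This is the condition under which a linear reduced dynamics, if it exists, is unique. The states $\omega_Q$ may still fill an arbitrarily small region of the state space.

In the tripartite setting of Ref.~\cite{Buscemi}, $\mS$ is the family steered from one given state by measurements on its reference. It is spanning when the reference-system marginal has operator Schmidt rank $d^2$, which is the generic case if the reference is at least as large as the system. Its labelled ensembles are the states obtained by post-selected measure-and-prepare operations on the reference. Thus condition (a) below holds, with $\kappa=1$, whenever (\ref{eq:dpi}) survives all post-selected operations on the reference.

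The environment enters our proofs only through the pairs $(\omega_Q,\omega_{Q'})$. Both theorems therefore hold for any convex set of pairs of states.

\medskip\textit{Assuming the inequality for one evolution.}---Our first result treats the inequality ($\kappa=1$) and its violations ($\kappa>1$) together. The proofs of both theorems are in the Supplemental Material.

\begin{theorem}\label{theo:1}
Let $\mS$ be a convex spanning family, let $V$ be a joint evolution, and let $\kappa\ge1$. The following are equivalent:
\begin{enumerate}[label=\emph{(\alph*)}]
\item Every labelled ensemble satisfies
\[
I(R;Q')_\sigma\le\kappa\,I(R;Q)_\rho .
\]
\item There is a linear map $\Phi$ with $\Phi(\omega_Q)=\omega_{Q'}$ and
\begin{equation}\label{eq:schwarz}
\Tr[\omega_Q\,\Phi^*(Y)^\dag\Phi^*(Y)]\le\kappa\Tr[\omega_{Q'}Y^\dag Y]
\end{equation}
for all $\omega\in\mS$ and all $Y\in\bound(\sH_{Q'})$.
\item There are channels $\mE_n$, from $n$ copies of $Q$ to $m=\lfloor n/\kappa\rfloor$ copies of $Q'$, such that for each $\omega\in\mS$
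\begin{equation}\label{eq:copies}
\lim_{n\to\infty}\big\|\mE_n(\omega_Q^{\otimes n})-\omega_{Q'}^{\otimes m}\big\|_1=0.
\end{equation}
\end{enumerate}
In \emph{(a)} it suffices to take $R$ to be a qubit. In \emph{(c)} the error can be made at most $C\lambda^{-1/2}n^{-1/6}\log^2n$ for all $n\ge2$, where $\lambda$ is the smallest nonzero eigenvalue of $\omega_{Q'}$ and $C$ depends only on $\Phi$ and $\kappa$.
\end{theorem}

For $\kappa=1$, condition (c) says that a large collection of identically prepared systems evolves as if it were coupled to one fresh, uncorrelated environment. No copy is lost, and the error refers to the joint state of all the outputs. Estimating $\omega_Q$ and preparing the outputs from the estimate would not achieve this.

If instead
\[
\kappa_*=\sup\frac{I(R;Q')_\sigma}{I(R;Q)_\rho}>1,
\]
where the supremum is over labelled ensembles, then $\kappa_*$ is the least number of input copies needed per output copy (both may be infinite). An anomalous flow of information from the environment thus has an exact price in copies of the system. The price is easy to compute. For each $\omega$, (\ref{eq:schwarz}) is an inequality between two $d'^2\times d'^2$ matrices, and it is linear in $\omega$, so for a polytope only the vertices need checking.

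The proof rests on two observations. A reference qubit that is nearly pure and weakly correlated with $Q$ turns the mutual information into the quadratic form $\Tr[X^\dag\omega_Q^{-1}X]$, which is dual to the forms in (\ref{eq:schwarz}). Next, (\ref{eq:schwarz}) bounds a linear operator between purifications, the one used by Petz~\cite{Petz86} to \emph{prove} data processing. On many copies its adjoint can be carried out physically, as a lossy linear-optical network acting on the collective fluctuations.

\medskip\textit{Assuming equality.}---When information is conserved, neither many copies nor the spanning assumption are needed.

\begin{theorem}\label{theo:2}
Let $\mS$ be any convex family and let $V$ be a joint evolution. The following are equivalent:
\begin{enumerate}[label=\emph{(\alph*)}]
\item Every labelled ensemble satisfies
\[
I(R;Q')_\sigma=I(R;Q)_\rho .
\]
\item There are channels $\mE:Q\to Q'$ and $\mathcal F:Q'\to Q$ with $\mE(\omega_Q)=\omega_{Q'}$ and $\mathcal F(\omega_{Q'})=\omega_Q$ for all $\omega\in\mS$.
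\end{enumerate}
In \emph{(a)} it suffices to take $\dim\sH_R\le d^2+d'^2$.
\end{theorem}

In other words, the mutual informations of its labelled ensembles determine a family of quantum states up to conversion by channels in both directions. The proof extracts from the von Neumann entropy all the moments of an operator algebra that carries the family.

For the evolution $Q'=QE$, the inequality opposite to (\ref{eq:dpi}) is automatic. Assuming (\ref{eq:dpi}) for all labelled ensembles then gives equality, and Theorem~\ref{theo:2} gives a channel that rebuilds $\omega$ from $\omega_Q$. Every other evolution is then CP as well. This is the mechanism of Ref.~\cite{Buscemi}, where one of the two channels, the partial trace, is available from the start.

\medskip\textit{First example: a partial spin flip.}---Let $Q$ and $E$ be qubits, let $\vec\pauli=(\pauli_1,\pauli_2,\pauli_3)$ be the Pauli matrices, and fix $0<\mu\le1$ and $0<r_0\le1/2$. Consider the states
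\[
\tfrac14\big(\openone\otimes\openone+\vec r\cdot\vec\pauli\otimes\openone-\mu\,\openone\otimes\vec r\cdot\vec\pauli\big),\qquad|\vec r\,|\le r_0,
\]
and let $V$ be the swap. The reduced dynamics is $\vec r\mapsto-\mu\vec r$, which is CP only for $\mu\le1/3$.

It is enough to test (\ref{eq:schwarz}) on operators of zero mean. For $\vec r=(0,0,z)$, both sides are diagonalized by $\pauli_1\pm i\pauli_2$ and the centred $\pauli_3$. The ratios are $\mu^2(1\mp z)/(1\pm\mu z)$ and $\mu^2(1-z^2)/(1-\mu^2z^2)\le1$. The least admissible constant is therefore
\[
\kappa=\max\Big\{1,\ \frac{\mu^2(1+r_0)}{1-\mu r_0}\Big\}.
\]
For $1/3<\mu\le1/(1+r_0)$ the dynamics is not CP, yet it obeys (\ref{eq:dpi}) on all labelled ensembles and can be implemented with no loss of copies. Hence (\ref{eq:copies}) cannot be replaced by exact complete positivity.

For $\mu=1$ the dynamics preserves spectra, so it conserves the mutual information with every \emph{classical} reference. Nevertheless $\kappa=(1+r_0)/(1-r_0)>1$. Both theorems thus require non-commuting labels.

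\medskip\textit{Second example: Schwarz maps.}---Let $\Phi$ be positive and trace preserving, and take the pairs $(\tau,\Phi(\tau))$ for all states $\tau$. Then (\ref{eq:schwarz}) with $\kappa=1$ is the Kadison-Schwarz inequality $\Phi^*(Y)^\dag\Phi^*(Y)\le\Phi^*(Y^\dag Y)$, which lies strictly between positivity and complete positivity~\cite{Choi}. Theorem~\ref{theo:1} gives this class two operational descriptions. Its members are exactly the positive trace-preserving maps that obey (\ref{eq:dpi}) on all separable states, and exactly those that can be implemented on many copies at unit rate. By comparison, every positive trace-preserving map obeys (\ref{eq:dpi}) with a classical reference~\cite{MHR}.

\medskip\textit{Third example: evolutions without information revivals.}---Let $\Lambda_t$ be a continuously differentiable family of channels, invertible as linear maps, with $\Lambda_0=\id$. Write its time-local generator in Lindblad form, with operators $L_k(t)$ and rates $\gamma_k(t)$ of either sign. Revivals of mutual information are a standard witness of non-Markovianity~\cite{LFS}. Theorem~\ref{theo:1}, applied to the pairs $(\Lambda_s(\tau),\Lambda_t(\tau))$, shows that three properties are equivalent:
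\begin{enumerate}[label=(\roman*)]
\item the mutual information is non-increasing in time for every separable initial state of $RQ$;
\item for all $s\le t$, the propagator $\Lambda_t\Lambda_s^{-1}$ can be implemented at unit rate, in the sense of (\ref{eq:copies}), on the states reachable at time $s$;
\item for all $t$ and $Y$,
\[
\sum_k\gamma_k(t)\,\Lambda_t^*\big([L_k(t),Y]^\dag[L_k(t),Y]\big)\ge0 .
\]
\end{enumerate}
To obtain (iii), put $Y_s=(\Lambda_t\Lambda_s^{-1})^*(Y)$. Condition (\ref{eq:schwarz}) says that $\Lambda_s^*(Y_s^\dag Y_s)\le\Lambda_t^*(Y^\dag Y)$. The $s$-derivative of the left side is $\sum_k\gamma_k(s)\Lambda_s^*([L_k(s),Y_s]^\dag[L_k(s),Y_s])$. Letting $s\to t$ gives one implication, and integrating gives the other.

\medskip\textit{Fourth example: the spanning assumption is needed.}---Let $Q$ and $E$ again be qubits, and let $V$ be the swap. For $0<\epsilon<1$, let $\mS$ be the segment joining
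\begin{equation}\label{eq:thin}
\omega^\pm=|\psi_\pm\>\<\psi_\pm|\otimes\tfrac12(\openone\pm b\pauli_3),
\end{equation}
where $|\psi_\pm\>=\sqrt{1-\epsilon}\,|0\>\pm\sqrt\epsilon\,|1\>$ and $16b^2=\epsilon(1-\epsilon)\log(1/\epsilon)$, $b>0$. In the Supplemental Material we show that every labelled ensemble obeys (\ref{eq:dpi}), whereas (\ref{eq:copies}) requires $\kappa\ge\log(1/\epsilon)/64$. For families that do not span, the data-processing inequality alone therefore puts no bound on the cost in copies.

\onecolumngrid
\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}\textbf{Supplemental Material}\end{center}

We write $D(\rho\|\pi)=\Tr[\rho(\log\rho-\log\pi)]$, so that $I(R;Q)_\rho=D(\rho_{RQ}\|\rho_R\otimes\rho_Q)$, and $\|\cdot\|_2$ for the Hilbert-Schmidt norm. Inverses are taken on the support. Put $\ell(x,y)=(\log x-\log y)/(x-y)$, with $\ell(x,x)=1/x$. For $\pi>0$ with eigenvalues $\pi_a$, and for Hermitian $X$, define
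\begin{equation}\label{eq:g}
g_\pi(X)=\int_0^\infty\Tr[X(\pi+u)^{-1}X(\pi+u)^{-1}]\,du=\sum_{a,c}|X_{ac}|^2\,\ell(\pi_a,\pi_c),
\end{equation}
with matrix elements taken in the eigenbasis of $\pi$. This form is decreasing in $\pi$ for the operator order, and homogeneous of degree $-1$ in $\pi$. If $\pi>0$ and $\pi+X$ are states, Taylor's formula gives
\begin{equation}\label{eq:taylor}
D(\pi+X\|\pi)=\int_0^1(1-t)\,g_{\pi+tX}(X)\,dt .
\end{equation}

\section{Proof of Theorem~\ref{theo:1}}

Let $K=\{\omega_Q:\omega\in\mS\}$. Since $K$ is convex and spanning, it has a nonempty interior $K^\circ$ among the Hermitian operators of unit trace. The set $K^\circ$ is dense in $K$, and its elements are invertible.

We first note that (a), for qubit references, and (c) each imply that $\omega_Q$ determines $\omega_{Q'}$. Suppose that $\omega_Q=\tilde\omega_Q$. Under (a), label $\omega$ and $\tilde\omega$ by orthogonal states. Then $I(R;Q)=0$, so $I(R;Q')=0$ and $\omega_{Q'}=\tilde\omega_{Q'}$. Under (c), the same output approximates both $\omega_{Q'}^{\otimes m}$ and $\tilde\omega_{Q'}^{\otimes m}$, with the same conclusion. The map $\omega_Q\mapsto\omega_{Q'}$ is then affine on $K$, and it extends uniquely to a linear map $\Phi$.

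We may thus assume throughout that $\Phi$ exists. It preserves traces and adjoints, so $\Phi^*(\openone)=\openone$ and $\Phi^*(Y^\dag)=\Phi^*(Y)^\dag$. If $\tau\in K^\circ$ and $X$ is Hermitian and traceless, then $\Phi(\tau)\pm\epsilon\Phi(X)\ge0$ for small $\epsilon$. Hence every operator in the range of $\Phi$ is supported on the support of $\Phi(\tau)$. Finally, by continuity, it suffices to prove (\ref{eq:schwarz}) on $K^\circ$.

\medskip\textit{Condition (a) for qubit references implies (b).}---Fix $\tau\in K^\circ$ with eigenvalues $q_j$, a traceless operator $X$, not necessarily Hermitian, and $\alpha=\operatorname{diag}(1-s,s)$ with $0<s<1$. Let
\[
\rho_t=\alpha\otimes\tau+t\,\big(|0\>\<1|\otimes X+|1\>\<0|\otimes X^\dag\big).
\]
The bracket equals $A_1\otimes X_1+A_2\otimes X_2$ for some traceless Hermitian $A_j$ and $X_j$. With $t=\epsilon^2/2$,
\[
\rho_t=\frac14\sum_{j=1,2}\ \sum_\pm(\alpha\pm\epsilon A_j)\otimes(\tau\pm\epsilon X_j).
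\]
For small $\epsilon$ this is the $RQ$ marginal of a labelled ensemble. Its own marginals are $\alpha$ and $\tau$, so (\ref{eq:g}) and (\ref{eq:taylor}) give
\[
I(R;Q)=t^2\sum_{j,k}|X_{jk}|^2\,\ell\big((1-s)q_j,\,sq_k\big)+O(t^3).
\]
The same formula holds for $I(R;Q')$, with $\Phi(X)$ and $\Phi(\tau)$ restricted to the support of $\Phi(\tau)$. Insert both into (a), divide by $t^2$, and let $t\to0$. Then divide by $\log(1/s)$ and let $s\to0$. Since $\ell((1-s)q_j,sq_k)/\log(1/s)\to1/q_j$, we obtain
\begin{equation}\label{eq:rld}
\Tr[\Phi(X)^\dag\Phi(\tau)^{-1}\Phi(X)]\le\kappa\Tr[X^\dag\tau^{-1}X].
\end{equation}
Adding $c\tau$ to a traceless $X$ adds $|c|^2$ to both traces. As $\kappa\ge1$, (\ref{eq:rld}) holds for every $X$.

We now dualize, as is done in Ref.~\cite{CMH} for maps defined on all states. Given $Y$, take $X=\tau\,\Phi^*(Y)^\dag$ and put $v=\Tr[\tau\,\Phi^*(Y)^\dag\Phi^*(Y)]$. Then $v=\Tr[X^\dag\tau^{-1}X]=\Tr[Y\Phi(X)]$. By the Cauchy-Schwarz inequality and (\ref{eq:rld}),
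\[
v^2\le\|Y\Phi(\tau)^{1/2}\|_2^2\ \|\Phi(\tau)^{-1/2}\Phi(X)\|_2^2\le\Tr[\Phi(\tau)Y^\dag Y]\ \kappa v .
\]
This is (\ref{eq:schwarz}).

\medskip\textit{Condition (b) implies (a) for all references.}---This part adapts the usual derivation of monotonicity from a Schwarz inequality~\cite{Uhlmann,Petz86,LR,ZW}. Let $\eta$ be a mixture of states $\alpha\otimes\tau$ with $\tau\in K$, and let $\eta'=(\id\otimes\Phi)(\eta)$. For an operator $Y$ on $RQ'$, put $Z=(\id\otimes\Phi^*)(Y)$. Then
\begin{equation}\label{eq:sep}
\Tr[\eta Z^\dag Z]\le\kappa\Tr[\eta'Y^\dag Y],\qquad\Tr[\eta ZZ^\dag]\le\kappa\Tr[\eta'YY^\dag].
\end{equation}
Indeed, by linearity we may take $\eta=|a\>\<a|\otimes\tau$. In a basis of $\sH_R$ containing $|a\>$ we have $\Tr[\eta Z^\dag Z]=\sum_c\Tr[\tau\,\Phi^*(Y_{ca})^\dag\Phi^*(Y_{ca})]$, and (\ref{eq:schwarz}) applies to each term. The second inequality is the first one for $Y^\dag$.

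For any two states $\rho$ and $\pi$,
\begin{equation}\label{eq:var}
D(\rho\|\pi)=\int_0^\infty\frac{G_u(\rho,\pi)}{(1+u)^2}\,du,\qquad
G_u(\rho,\pi)=\sup_Z\Big\{2\operatorname{Re}\Tr[Z^\dag(\rho-\pi)]-\Tr[\pi ZZ^\dag]-u\Tr[\rho Z^\dag Z]\Big\}.
\end{equation}
To check this, write $\rho=\sum_jp_j|e_j\>\<e_j|$ and $\pi=\sum_kq_k|f_k\>\<f_k|$. The supremum equals $\sum_{j,k}|\<f_k|e_j\>|^2(p_j-q_k)^2/(q_k+up_j)$, where terms with $p_j=q_k=0$ are omitted, and
\[
\int_0^\infty\frac{(p-q)^2}{(q+up)(1+u)^2}\,du=p\log\frac pq-p+q .
\]
For a labelled ensemble, (\ref{eq:sep}) applies both to $\rho=\rho_{RQ}$ and to $\pi=\rho_R\otimes\rho_Q$. Using the test operators $\kappa^{-1}(\id\otimes\Phi^*)(Y)$ in (\ref{eq:var}) gives $G_u(\rho,\pi)\ge\kappa^{-1}G_u(\sigma_{RQ'},\sigma_R\otimes\sigma_{Q'})$. Integration over $u$ gives (a).

\medskip\textit{Condition (b) implies (c), with the stated error.}---All constants in this part, including those in $O(\cdot)$, depend only on $\Phi$ and $\kappa$. Put
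\[
k=\lceil n^{2/3}\rceil,\qquad N=n-k,\qquad\delta=n^{-1/3}\log n .
\]
We may assume that $n$ is large, since otherwise the bound is trivial for a suitable $C$. We identify a vector of $\sH\otimes\sH$ with a square matrix $\psi$, so that $\<\phi|\psi\>=\Tr[\phi^\dag\psi]$ and the first marginal is $\psi\psi^\dag$. The channel is built in five steps. The scheme of a rough estimate followed by a bosonic approximation comes from local asymptotic normality~\cite{KG,BGA}.

\emph{Step 1: purification.} We use the random purification channel~\cite{TWZ}, in the form given in Ref.~\cite{GML}. Let $\Omega=\int|U\>\<U|^{\otimes n}\,dU$, the integral being over Haar-random $d\times d$ unitaries. Its marginal on the $n$ copies of $Q$ is the identity. It commutes with $X^{\otimes n}\otimes\openone$ for unitary $X$ by invariance of the measure, and hence for all $X$ by analyticity. So $X\mapsto\Omega^{1/2}(X\otimes\openone)\Omega^{1/2}$ is a channel on $n$ copies of $Q$, and it maps
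\[
\omega_Q^{\otimes n}\longmapsto\int|\omega_Q^{1/2}U\>\<\omega_Q^{1/2}U|^{\otimes n}\,dU .
\]
By convexity of the trace norm, it remains to convert $|\psi\>^{\otimes n}$ into $\omega_{Q'}^{\otimes m}$, with the stated error, for every $\psi$ with $\psi\psi^\dag=\omega_Q\in K$.

\emph{Step 2: a rough estimate.} Measure $k$ copies of $\psi$ with a fixed informationally complete measurement that has finitely many outcomes. By Hoeffding's inequality, linear inversion gives an operator $G$ with $\|G-|\psi\>\<\psi|\|_2\le\delta$, except with probability $O(e^{-ck\delta^2})=O(e^{-c\log^2n})$ for some $c>0$. Among the matrices $\phi$ with $\phi\phi^\dag\in K$ and $\|G-|\phi\>\<\phi|\|_2\le\delta$, choose one that minimizes $\rank\Phi(\phi\phi^\dag)$. If there is none, output a fixed state.

Outside the exceptional event, $\psi$ is itself a candidate. Put $\tau=\phi\phi^\dag$ and $r=\rank\omega_{Q'}$. After adjusting the irrelevant phase of $\psi$, we have
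\begin{equation}\label{eq:local}
\psi=a\phi+\xi,\qquad\xi\perp\phi,\qquad\|\xi\|_2^2\le2\delta^2,\qquad a=(1-\|\xi\|_2^2)^{1/2},\qquad\rank\Phi(\tau)\le r .
\end{equation}
The remaining operations act on the $N$ unmeasured copies and depend only on $\phi$.

\emph{Step 3: the map between purifications.} Let $\phi'=\Phi(\tau)^{1/2}$ and $\mathcal M=\{Y\phi':Y\in\bound(\sH_{Q'})\}$. Condition (\ref{eq:schwarz}) at $\tau$ reads $\|\Phi^*(Y)\phi\|_2^2\le\kappa\|Y\phi'\|_2^2$. Hence $Y\phi'\mapsto\Phi^*(Y)\phi$ is a well-defined linear map on $\mathcal M$, of norm at most $\sqrt\kappa$. Let $T$ be its adjoint, which takes values in $\mathcal M$. For all $\zeta$ and $Y$,
\[
\Tr[Y^\dag(T\zeta)\phi']=\<Y\phi'|T\zeta\>=\<\Phi^*(Y)\phi|\zeta\>=\Tr[Y^\dag\Phi(\zeta\phi^\dag)],
\]
and therefore
\begin{equation}\label{eq:T}
(T\zeta)\,\phi'=\Phi(\zeta\phi^\dag).
\end{equation}
Taking the trace shows that $T$ maps $W=\phi^\perp$ into $W'=\phi'^\perp$. Define the unit vector
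\[
\chi=(1-\|T\xi\|_2^2)^{1/2}\,\phi'+T\xi .
\]
By (\ref{eq:local}), $\omega_Q=\tau+\xi\phi^\dag+\phi\xi^\dag+O(\delta^2)$. By (\ref{eq:T}), $\chi\chi^\dag=\Phi(\tau+\xi\phi^\dag+\phi\xi^\dag)+O(\delta^2)$. Also $\chi\in\mathcal M$, so $\rank\chi\le\rank\phi'$. Thus
\begin{equation}\label{eq:chi}
\|\chi\chi^\dag-\omega_{Q'}\|_2=O(\delta^2),\qquad\rank\chi\le r .
\end{equation}

\emph{Step 4: implementing $T$.} We convert $\psi^{\otimes N}$ into $\chi^{\otimes m}$. In the symmetric Fock space over $W$, let $e(z)=e^{-\|z\|^2/2}\bigoplus_jz^{\otimes j}/\sqrt{j!}$ denote the coherent vectors. The symmetric subspace of $(\mathbb C\phi\oplus W)^{\otimes N}$ embeds isometrically in this Fock space by
\[
(a\phi+\xi)^{\otimes N}\longmapsto\bigoplus_{j=0}^N\binom Nj^{1/2}a^{N-j}\,\xi^{\otimes j}.
\]
Let $p=\|\xi\|_2^2$. The overlap of the image with $e(\sqrt N\xi)$ is $\sum_j(\beta_j\nu_j)^{1/2}$, where $\beta$ is the binomial law with parameters $(N,p)$ and $\nu$ is the Poisson law with mean $Np$. Le Cam's inequality~\cite{LeCam} states that $\sum_j\min\{\beta_j,\nu_j\}\ge1-Np^2$. The overlap is therefore at least $1-Np^2$, and the two pure states differ by $O(\sqrt n\,\delta^2)$ in trace norm.

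The operator $B=\kappa^{-1/2}T:W\to W'$ is a contraction. Apply the second quantization of the isometry $z\mapsto Bz\oplus(\openone-B^\dag B)^{1/2}z$, and discard the modes of the second summand. This is a channel that sends $e(z)$ to $e(Bz)$, so it sends $e(\sqrt N\xi)$ to $e(\sqrt{N/\kappa}\,T\xi)$. The states $e(z)$ and $e(z')$ differ by at most $2\|z-z'\|$ in trace norm, and $|\sqrt{N/\kappa}-\sqrt m|=O(k/\sqrt n)$. Replacing the output by $e(\sqrt m\,T\xi)$ thus costs $O(k\delta/\sqrt n)$.

By Le Cam's inequality again, $e(\sqrt m\,T\xi)$ is within $O(\sqrt n\,\delta^2)$ of the image of $\chi^{\otimes m}$ under the corresponding embedding for $\mathbb C\phi'\oplus W'$. Apply a channel that inverts this embedding on its range, and discard the $m$ purifying systems. The whole procedure, extended arbitrarily outside the symmetric subspace, is a channel between finite-dimensional systems. Its output is within $O(\sqrt n\,\delta^2+k\delta/\sqrt n)$ of $(\chi\chi^\dag)^{\otimes m}$.

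\emph{Step 5: comparison with the target.} By the rank bound in (\ref{eq:chi}), there are $d'\times r$ matrices $x,y$ with $xx^\dag=\chi\chi^\dag$, $yy^\dag=\omega_{Q'}$ and $y^\dag y\ge\lambda\openone$. Multiplying $x$ on the right by a unitary, we may assume that $y^\dag x\ge0$. Put $\Sigma=x+y$ and $\Delta=x-y$. Then $\Sigma^\dag\Delta=x^\dag x-y^\dag y$ is Hermitian, $\Sigma^\dag\Sigma\ge\lambda\openone$, and $xx^\dag-yy^\dag=(\Sigma\Delta^\dag+\Delta\Sigma^\dag)/2$. Hence
\[
\|xx^\dag-yy^\dag\|_2^2=\tfrac12\Tr[\Sigma^\dag\Sigma\,\Delta^\dag\Delta]+\tfrac12\Tr[(\Sigma^\dag\Delta)^2]\ge\tfrac\lambda2\|\Delta\|_2^2 .
\]
The vectors $x$ and $y$ purify the two states, and their overlap is $1-\|\Delta\|_2^2/2$. With (\ref{eq:chi}) this gives
\[
\big\|(\chi\chi^\dag)^{\otimes m}-\omega_{Q'}^{\otimes m}\big\|_1\le2\sqrt m\,\|\Delta\|_2=O(\lambda^{-1/2}\sqrt n\,\delta^2).
\]
The errors of Steps 2, 4 and 5 add up to $O(\lambda^{-1/2}n^{-1/6}\log^2n)$, as claimed.

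\medskip\textit{Condition (c) implies (b).}---We use an argument of Chapman-Robbins type. Let $\varepsilon_n(\tau)\le2$ be the error in (\ref{eq:copies}) for the input $\tau\in K$. It is continuous in $\tau$. Fix $\tau\in K^\circ$, an operator $Y$ on $Q'$, a number $h>0$, and $X=X_1+iX_2$ with $X_1,X_2$ Hermitian and traceless. Put
\[
y=\Tr[\Phi(\tau)Y],\qquad w=\Tr[\Phi(\tau)(Y-y)^\dag(Y-y)],\qquad X_0=0 .
\]

Convergence in (c) is only pointwise, so we first select good base points, by a standard averaging argument~\cite{vdV}. Take a ball centred at $\tau$ whose double lies in $K^\circ$. For large $n$, the integral of $\sum_{j=0}^2\varepsilon_n(\,\cdot+hX_j/\sqrt n)$ over the ball is at most three times the integral of $\varepsilon_n$ over its double. The latter tends to zero by dominated convergence. Letting the radius shrink slowly enough, we find $\tau_n\to\tau$ such that
\[
\varepsilon_n(\tau_{n,j})\to0,\qquad\text{where }\tau_{n,j}=\tau_n+hX_j/\sqrt n,\quad j=0,1,2 .
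\]

On the $m$ output copies consider
\[
F=\frac1{\sqrt m}\sum_{l=1}^m\big(Y^{(l)}-\Tr[\Phi(\tau_n)Y]\big)=F_1+iF_2,
\]
with $F_1,F_2$ Hermitian. In each of the states $\theta_j=\Phi(\tau_{n,j})^{\otimes m}$, the observables $F_1$ and $F_2$ are normalized sums of bounded independent variables of mean $O(n^{-1/2})$. Their fourth moments are therefore bounded uniformly in $n$. Let $f$ clip real numbers to $[-M,M]$, and put $\tilde F=f(F_1)+if(F_2)$. Then $\|\tilde F\|\le2M$. Since $(x-f(x))^2\le x^4/M^2$, also $\|(F-\tilde F)\theta_j^{1/2}\|_2\le C/M$, with $C$ independent of $n$ and $M$.

Let $Z=\mE_n^*(\tilde F)$ and $\Delta_n=\sum_{j=1,2}c_j(\tau_{n,j}^{\otimes n}-\tau_n^{\otimes n})$, where $c_1=1$ and $c_2=i$. The unital CP map $\mE_n^*$ satisfies $Z^\dag Z\le\mE_n^*(\tilde F^\dag\tilde F)$. Moreover $\Tr[\theta_0F^\dag F]\to w$ and $\Tr[\theta_jF]=h\sqrt{m/n}\,\Tr[Y\Phi(X_j)]$. As $n\to\infty$ at fixed $M$, it follows that
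\[
\Tr[\tau_n^{\otimes n}Z^\dag Z]\le\big(\sqrt w+C/M\big)^2+o(1),\qquad
\big|\Tr[Z\Delta_n]-h\kappa^{-1/2}\Tr[Y\Phi(X)]\big|\le4C/M+o(1).
\]
By the Cauchy-Schwarz inequality,
\[
|\Tr[Z\Delta_n]|^2\le\Tr[\tau_n^{\otimes n}Z^\dag Z]\ \Tr[\Delta_n^\dag(\tau_n^{-1})^{\otimes n}\Delta_n].
\]
The last factor equals $\sum_{j,l=1}^2\bar c_jc_l\{(1+h^2\Tr[X_j\tau_n^{-1}X_l]/n)^n-1\}$. Letting $n\to\infty$ and then $M\to\infty$, we find
\[
\frac{h^2}\kappa\,|\Tr[Y\Phi(X)]|^2\le w\sum_{j,l=1}^2\bar c_jc_l\big(e^{h^2\Tr[X_j\tau^{-1}X_l]}-1\big).
\]
Dividing by $h^2$ and letting $h\to0$ gives $|\Tr[Y\Phi(X)]|^2\le\kappa w\Tr[X^\dag\tau^{-1}X]$ for every traceless $X$.

Take $X=\tau Z_0^\dag$ with $Z_0=\Phi^*(Y)-y$. Both $\Tr[Y\Phi(X)]$ and $\Tr[X^\dag\tau^{-1}X]$ then equal $\Tr[\tau Z_0^\dag Z_0]$, so $\Tr[\tau Z_0^\dag Z_0]\le\kappa w$. Adding $|y|^2\le\kappa|y|^2$ gives (\ref{eq:schwarz}). \qed

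\section{Proof of Theorem~\ref{theo:2}}

That (b) implies (a) is the data-processing theorem, applied to $\mE$ and to $\mathcal F$. Conversely, assume (a) for $\dim\sH_R\le d^2+d'^2$.

Choose $\omega^1,\dots,\omega^N\in\mS$ whose linear span contains $\mS$, and let $\omega^0\in\mS$ be their average. Write $\tau_j=\omega^j_Q$ and $\tau_j'=\omega^j_{Q'}$. By linearity, it suffices to find channels that exchange $\tau_j$ and $\tau_j'$ for all $j$. We restrict $\sH_Q$ and $\sH_{Q'}$ to the supports of $\tau_0$ and $\tau'_0$, since channels on these subspaces can be extended. Thus $\tau_0$ and $\tau_0'$ are invertible.

\emph{Step 1: an identity for matrix logarithms.} Let $\gamma(\omega)=S(\omega_Q)-S(\omega_{Q'})$. For a labelled ensemble, (a) says that
\[
S(\rho_{RQ})-S(\sigma_{RQ'})=\gamma(\rho_{QE}).
\]
With two orthogonal labels, the left side is the average of $\gamma$ over the ensemble. Hence $\gamma$ is affine on $\mS$. For a tuple $A=(A_0,\dots,A_N)$ of operators on $\sH_R$, put $\Gamma(A)=\sum_jA_j\otimes\tau_j$ and $\Gamma'(A)=\sum_jA_j\otimes\tau'_j$. If all $A_j>0$, then
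\[
S(\Gamma(A))-S(\Gamma'(A))=\sum_j\gamma(\omega^j)\Tr[A_j].
\]
For $\sum_j\Tr[A_j]=1$ this is the previous identity. The general case follows by scaling, because $\Tr[\Gamma(A)]=\Tr[\Gamma'(A)]$. Differentiating with respect to $A_j$ gives
\begin{equation}\label{eq:log}
\Tr_Q[(\openone\otimes\tau_j)\log\Gamma(A)]-\Tr_{Q'}[(\openone\otimes\tau'_j)\log\Gamma'(A)]=-\gamma(\omega^j)\,\openone_R .
\end{equation}

Consider the set of complex tuples $A$ for which $\Gamma(A)$ and $\Gamma'(A)$ have positive definite Hermitian parts. It is open and convex. On it the principal logarithm $\log\Gamma=\int_0^\infty[(1+t)^{-1}-(\Gamma+t)^{-1}]\,dt$ is holomorphic in $A$. Identity (\ref{eq:log}) holds on a nonempty open set of Hermitian tuples, so it holds on the whole set.

\emph{Step 2: extracting moments.} We evaluate (\ref{eq:log}) on block bidiagonal matrices, a familiar device in noncommutative function theory~\cite{KVV}. Let $1\le k<d^2+d'^2$ and $\sH_R=\mathbb C^{k+1}$. Fix indices $j_0,\dots,j_k$, put $s_0=1$, and let $s_1,\dots,s_k>0$. For small $\epsilon$, our set contains a tuple with
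\[
\Gamma=\sum_{a=0}^ks_a|a\>\<a|\otimes\tau_0+\epsilon\sum_{a=1}^k|a-1\>\<a|\otimes\tau_{j_a},
\]
and with $\Gamma'$ given by the same formula with primes. Put $G_a=(s_a\tau_0+t)^{-1}$. The $(0,k)$ block of $(\Gamma+t)^{-1}$ is $(-\epsilon)^kG_0\tau_{j_1}G_1\cdots\tau_{j_k}G_k$. The $(0,k)$ entry of (\ref{eq:log}), for $j=j_0$, therefore shows that
\[
\int_0^\infty\Tr[\tau_{j_0}G_0\,\tau_{j_1}G_1\cdots\tau_{j_k}G_k]\,dt
\]
is unchanged when every $\tau$ is replaced by $\tau'$.

Take $z_1,\dots,z_k>0$ with $z=\sum_az_a<1$. Multiply by $\prod_{a\ge1}s_a^{-z_a}$ and integrate over $s_1,\dots,s_k\in(0,\infty)$. After expanding each $G_a$ in the spectral projections of $\tau_0$, the integrand is a finite linear combination of positive functions. Each of them can be integrated by Tonelli's theorem, using
\[
\int_0^\infty\frac{s^{-z_a}}{sq+t}\,ds=\frac{\pi}{\sin\pi z_a}\,q^{z_a-1}t^{-z_a},\qquad
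\int_0^\infty\frac{t^{-z}}{q+t}\,dt=\frac\pi{\sin\pi z}\,q^{-z}.
\]
Cancelling the common nonzero constants, we obtain
\begin{equation}\label{eq:moments}
\Tr[\tau_{j_0}\tau_0^{x_0}\,\tau_{j_1}\tau_0^{x_1}\cdots\tau_{j_k}\tau_0^{x_k}]
=\Tr[\tau'_{j_0}(\tau'_0)^{x_0}\,\tau'_{j_1}(\tau'_0)^{x_1}\cdots\tau'_{j_k}(\tau'_0)^{x_k}]
\end{equation}
for $x_0=-z$ and $x_a=z_a-1$, $a\ge1$. Both sides are entire functions of $z_1,\dots,z_k$. So (\ref{eq:moments}) holds for all complex exponents with $x_0+\dots+x_k=-k$.

\emph{Step 3: from moments to channels.} This step follows the algebraic theory of sufficiency and of equivalent experiments~\cite{JP,GJ}. For real $\theta$ define the Hermitian operators
\[
w_j(\theta)=\tau_0^{-1/2+i\theta}\,\tau_j\,\tau_0^{-1/2-i\theta},
\]
and define $w_j'(\theta)$ likewise. By cyclicity, $\Tr[\tau_0\,w_{j_0}(\theta_0)\cdots w_{j_k}(\theta_k)]$ has the form of the left side of (\ref{eq:moments}), with exponents summing to $-k$. It therefore equals its primed counterpart. For words of length zero or one, both equal $1$.

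Let $\mathcal C\subseteq\bound(\sH_Q)\oplus\bound(\sH_{Q'})$ be the unital $*$-algebra generated by the operators $w_j(\theta)\oplus w_j'(\theta)$. The span of the words of length at most $l$ grows strictly with $l$ until it equals $\mathcal C$, and $\dim\mathcal C\le d^2+d'^2$. So the words just considered span $\mathcal C$, and
\[
\Tr[\tau_0\,x]=\Tr[\tau_0'\,x']\qquad\text{for all }x\oplus x'\in\mathcal C .
\]
Applying this to $x^\dag x\oplus x'^\dag x'$ shows that $x=0$ if and only if $x'=0$. Thus $\mathcal C$ is the graph of a unital $*$-isomorphism $\iota:\mathcal N'\to\mathcal N$, where $\mathcal N$ and $\mathcal N'$ are the unital algebras generated by the $w_j(\theta)$ and by the $w'_j(\theta)$. It satisfies $\Tr[\tau_0\,\iota(x')]=\Tr[\tau_0'x']$.

The entire function $\theta\mapsto w_j(\theta)\oplus w_j'(\theta)$ takes values in the subspace $\mathcal C$ for real $\theta$, hence also for $\theta=i/2$. So $u_j'=(\tau_0')^{-1}\tau_j'$ lies in $\mathcal N'$, and $\iota(u'_j)=\tau_0^{-1}\tau_j$.

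The algebra $\mathcal N'$ is invariant under conjugation by $(\tau_0')^{i\theta}$. By Takesaki's theorem~\cite{Takesaki}, there is then a unital CP map $\mathcal P:\bound(\sH_{Q'})\to\mathcal N'$ with $\Tr[\tau_0'\mathcal P(Y)]=\Tr[\tau'_0Y]$ and $\mathcal P(uY)=u\mathcal P(Y)$ for all $u\in\mathcal N'$. Define a channel $\mE:Q\to Q'$ by $\mE^*=\iota\circ\mathcal P$. For every $Y$,
\[
\Tr[\tau_j\,\mE^*(Y)]=\Tr[\tau_0\,\iota(u_j'\mathcal P(Y))]=\Tr[\tau_0'\,\mathcal P(u_j'Y)]=\Tr[\tau_j'Y].
\]
Hence $\mE(\tau_j)=\tau_j'$ for all $j$. Exchanging $Q$ and $Q'$ gives $\mathcal F$. \qed

\section{Proof of the claims made for the family in~(\ref{eq:thin})}

Put $L=\log(1/\epsilon)$ and $c=\sqrt{\epsilon(1-\epsilon)}$. Then $|\psi_\pm\>\<\psi_\pm|=\operatorname{diag}(1-\epsilon,\epsilon)\pm c\pauli_1$ and $b^2=c^2L/16<1/4$. We first show that, for all $x,y>0$,
\begin{equation}\label{eq:scalar}
\ell(\epsilon x,y)+\ell(x,\epsilon y)\ge\frac L4\,\ell(x,y).
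\end{equation}
By symmetry and homogeneity, take $x=1$ and $y=e^{-a}$ with $a\ge0$. For $v\ge0$ we have $(1+v)/2\le\ell(1,e^{-v})\le1+v$. Let $u=\min\{a,L\}$ and $v=|a-L|$. Using $2e^u\ge(1+u)^2$,
\[
\ell(\epsilon,y)=e^u\,\ell(1,e^{-v})\ge\tfrac14(1+u)^2(1+v)\ge\tfrac14(1+L)(1+a)\ge\tfrac L4\,\ell(1,y),
\]
which proves (\ref{eq:scalar}).

Every labelled ensemble has the form $A_+\otimes\omega^++A_-\otimes\omega^-$ with $A_\pm\ge0$. If $A_+$ or $A_-$ vanishes, both mutual informations are zero. Otherwise, restrict $\sH_R$ to the support of $\alpha=A_++A_-$, and put $B=A_+-A_--\Tr[A_+-A_-]\,\alpha$. Then
\[
\rho_{RQ}-\alpha\otimes\rho_Q=c\,B\otimes\pauli_1,\qquad\sigma_{RQ'}-\alpha\otimes\sigma_{Q'}=\tfrac b2\,B\otimes\pauli_3 .
\]
Both $\rho_{RQ}$ and $\alpha\otimes\rho_Q$ are at most $2\alpha\otimes\operatorname{diag}(1,\epsilon)$. Both $\sigma_{RQ'}$ and $\alpha\otimes\sigma_{Q'}$ are at least $\alpha\otimes\openone/4$. By (\ref{eq:g}), (\ref{eq:taylor}) and (\ref{eq:scalar}),
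\[
I(R;Q)\ge\frac{c^2}4\,g_{\alpha\otimes\operatorname{diag}(1,\epsilon)}(B\otimes\pauli_1)\ge\frac{c^2L}{16}\,g_\alpha(B)=b^2g_\alpha(B)\ge I(R;Q').
\]

Now suppose that (\ref{eq:copies}) holds. Parametrize the segment as $\frac{1+x}2\omega^++\frac{1-x}2\omega^-$. The averaging argument used above gives $x_n\to0$ such that the errors at $x_n$ and at $x_n+n^{-1/2}$ both tend to zero. Near $x=0$ the initial and final system states are invertible and smooth in $x$. At $x=0$ their quantum Fisher informations are $4c^2$ and $b^2$. The root fidelity between the two $n$-copy inputs therefore tends to $e^{-4c^2/8}$, and that between the two $m$-copy targets tends to $e^{-b^2/(8\kappa)}$. Fidelity does not decrease under channels, and it is uniformly continuous in trace norm, independently of the dimension. Hence $\kappa\ge b^2/(4c^2)=L/64$. \qed

\begin{thebibliography}{99}
\bibitem{SN} B. Schumacher and M. A. Nielsen, Phys. Rev. A \textbf{54}, 2629 (1996).
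\bibitem{Pechukas} P. Pechukas, Phys. Rev. Lett. \textbf{73}, 1060 (1994).
\bibitem{Alicki} R. Alicki, Phys. Rev. Lett. \textbf{75}, 3020 (1995).
\bibitem{DSL} J. M. Dominy, A. Shabani, and D. A. Lidar, \emph{A general framework for complete positivity}, arXiv:1312.0908.
\bibitem{Buscemi} F. Buscemi, Phys. Rev. Lett. \textbf{113}, 140502 (2014); arXiv:1307.0363.
\bibitem{Lu} X.-M. Lu, \emph{Structure of correlated initial states that guarantee completely positive reduced dynamics}, arXiv:1603.01930.
\bibitem{BDW} F. Buscemi, S. Das, and M. M. Wilde, Phys. Rev. A \textbf{93}, 062314 (2016).
\bibitem{KM} J. K\"orner and K. Marton, in \emph{Topics in Information Theory} (North-Holland, 1977), p. 411.
\bibitem{ZW} C. Zhu and X. Wang, \emph{Quantum incapacity from observable shadows}, arXiv:2607.24693.
\bibitem{BD} F. Buscemi and N. Datta, Phys. Rev. A \textbf{93}, 012101 (2016).
\bibitem{Buscemi16} F. Buscemi, Probl. Inf. Transm. \textbf{52}, 201 (2016).
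\bibitem{Uhlmann} A. Uhlmann, Commun. Math. Phys. \textbf{54}, 21 (1977).
\bibitem{Petz86} D. Petz, Rep. Math. Phys. \textbf{23}, 57 (1986).
\bibitem{Hirche} C. Hirche, \emph{Quantum estimation, channel orders, and private capacity}, arXiv:2610.03706.
\bibitem{MP} A. Makur and Y. Polyanskiy, IEEE Trans. Inf. Theory \textbf{64}, 5704 (2018).
\bibitem{BGA} P. Bowles, M. Gu\c{t}\u{a}, and G. Adesso, \emph{Asymptotically optimal purification and dilution of mixed qubit and Gaussian states}, arXiv:1102.2341.
\bibitem{KaziMarvian} S. Kazi and I. Marvian, \emph{Optimal linear-rate conversion of unknown mixed qubit states via SWAP tests}, arXiv:2609.17311.
\bibitem{YT} K. Yamaguchi and H. Tajima, \emph{Quantifying symmetry breaking with metric adjusted quantum geometric tensors}, arXiv:2609.11926.
\bibitem{Petz88} D. Petz, Q. J. Math. \textbf{39}, 97 (1988).
\bibitem{GLW} N. Galke, L. van Luijk, and H. Wilming, \emph{Sufficiency of R\'enyi divergences}, IEEE Trans. Inf. Theory \textbf{70}, 5057 (2024).
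\bibitem{vLW} L. van Luijk and H. Wilming, \emph{Sufficiency and Petz recovery for positive maps}, arXiv:2604.08380.
\bibitem{Choi} M.-D. Choi, J. Operator Theory \textbf{4}, 271 (1980).
\bibitem{MHR} A. M\"uller-Hermes and D. Reeb, Ann. Henri Poincar\'e \textbf{18}, 1777 (2017).
\bibitem{LFS} S. Luo, S. Fu, and H. Song, Phys. Rev. A \textbf{86}, 044101 (2012).
\bibitem{CMH} E. A. Carlen and A. M\"uller-Hermes, \emph{Characterizing Schwarz maps by tracial inequalities}, Lett. Math. Phys. \textbf{113}, 17 (2023).
\bibitem{LR} A. Lesniewski and M. B. Ruskai, J. Math. Phys. \textbf{40}, 5702 (1999).
\bibitem{KG} J. Kahn and M. Gu\c{t}\u{a}, Commun. Math. Phys. \textbf{289}, 597 (2009).
\bibitem{TWZ} E. Tang, J. Wright, and M. Zhandry, \emph{Conjugate queries can help}, arXiv:2510.07622.
\bibitem{GML} F. Girardi, F. A. Mele, and L. Lami, \emph{Random purification channel made simple}, arXiv:2511.23451.
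\bibitem{LeCam} L. Le Cam, Pacific J. Math. \textbf{10}, 1181 (1960).
\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics} (Cambridge University Press, 1998), Chap. 8.
\bibitem{KVV} D. S. Kaliuzhnyi-Verbovetskyi and V. Vinnikov, \emph{Foundations of Free Noncommutative Function Theory} (American Mathematical Society, 2014).
\bibitem{JP} A. Jen\v{c}ov\'a and D. Petz, Commun. Math. Phys. \textbf{263}, 259 (2006).
\bibitem{GJ} M. Gu\c{t}\u{a} and A. Jen\v{c}ov\'a, Commun. Math. Phys. \textbf{276}, 341 (2007).
\bibitem{Takesaki} M. Takesaki, J. Funct. Anal. \textbf{9}, 306 (1972).
\end{thebibliography}

\end{document}
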